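\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\operatorname{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Learning DNF Formulas from Glauber Dynamics\\ at Any Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that DNF formulas with $s$ terms over $n$ variables can be learned to error $\eps$, in time polynomial in $n$, $s$, and $1/\eps$, from a single labeled trajectory of the Glauber dynamics of an unknown Markov random field. The degree and the interaction strength of the field are bounded by arbitrary constants. The starting point is arbitrary, and the dynamics may take exponential time to mix. The hypothesis remains accurate for any prescribed polynomial number of further steps. The same method learns DNF formulas with membership queries in polynomial time under every such field.
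\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

Whether formulas in disjunctive normal form (DNF) can be learned efficiently is one of the oldest questions of learning theory. For arbitrary input distributions the answer is negative under average-case hardness assumptions~\cite{DS16}, and membership queries are not expected to change this~\cite{AK95}. There are two classical positive results. Jackson~\cite{Jac97} gave a polynomial-time algorithm that uses membership queries and works under the uniform distribution and under product distributions of bounded bias. Bshouty, Mossel, O'Donnell, and Servedio~\cite{BMOS05} showed that, for the uniform distribution, it suffices to watch a labeled random walk on the hypercube.

In that walk, the coordinates do not interact. In most systems that evolve by local changes they do: a spin tends to align with its neighbors, and a person tends to adopt the opinions of their friends. The standard model for such a system is the {\em Glauber dynamics} of a {\em Markov random field}, such as an Ising model on a graph. At each step, a random site is resampled according to its conditional distribution given its neighbors. Kanade and Mossel~\cite{KM15} proposed to carry uniform-distribution learning over to these fields, and they showed how to learn juntas from labeled Glauber trajectories. To our knowledge, the corresponding problem for DNF formulas has remained open, with or without queries.

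The difficulty is greatest at {\em low temperature}, i.e., when the interactions are strong. Distant sites can then be strongly correlated, and the dynamics can stay in one phase for exponentially many steps. The field does not resemble a product distribution, and a trajectory does not supply even approximately independent samples. Yet the field itself can be learned from its dynamics in this regime~\cite{BGS18,GMM25}. We ask whether a DNF formula that labels the trajectory can be learned as well.

\subsection{Our Results and Techniques}

Call a positive distribution on $\cube$ a {\em $(\Delta,\alpha)$-field} if it is a Markov random field on a graph of maximum degree at most $\Delta$ and every coordinate, given all the others, takes either value with probability at least $\alpha$. For example, an Ising model of degree $\Delta$ whose couplings and external fields have absolute value at most $b$ is such a field with $\alpha=1/(1+e^{2b(\Delta+1)})$. We impose no relation between $\Delta$ and $\alpha$. Our main result is the following.

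\begin{theorem}\label{thm:main}
Fix $\Delta\geq1$ and $0<\alpha\leq1/2$. Let $f$ be a DNF formula with at most $s$ terms, and let $x^0,x^1,\ldots$ be the Glauber dynamics of an unknown $(\Delta,\alpha)$-field, started at an arbitrary point. There is an algorithm that, given $s$, $\eps>0$, a horizon $H\geq1$, and the examples $(x^0,f(x^0)),(x^1,f(x^1)),\ldots$, stops at a random time $t$ and returns a hypothesis $h$ such that
\[\Pr[h(x^{t+\ell})\neq f(x^{t+\ell})]\leq\eps\qquad\text{for every }0\leq\ell\leq H\;.\]
Its running time, and hence $t$, is polynomial in $n$, $s$, $H$, and $1/\eps$.
\end{theorem}

The theorem also covers decision trees of polynomial size and, by negation, CNF formulas. Its proof yields an extension of Jackson's theorem, in which the error is measured under the field itself.

\begin{corollary}\label{cor:queries}
Fix $\Delta$ and $\alpha$. Under every $(\Delta,\alpha)$-field, DNF formulas with $s$ terms are PAC learnable from random examples and membership queries in time $\poly(n,s,1/\eps,\log(1/\delta))$. The field need not be known.
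\end{corollary}

The degree of the polynomial depends on $\Delta$ and $\alpha$. The labels are noiseless, and the hypothesis is the sign of a sparse polynomial. We do not treat fields of unbounded degree.

The proof starts from the observation that a DNF formula is still a threshold of the sum of its terms if each term is multiplied by any function that is at least $1$. We divide each term by its conditional probability given the variables outside it. The reweighted term is a sum of polynomially many {\em pieces}, and each piece is a product of factors that have mean zero {\em under every boundary condition}. Since this property does not refer to the phase of the system, it can take the place of the independence that underlies Fourier analysis.

Our main technical lemma (Lemma~\ref{lem:preimage}) shows that a piece has a polynomially bounded preimage under each of several self-adjoint operators, one for every subset of its factors. These operators describe short stretches of the trajectory, weighted according to which sites were updated. It follows that if a function correlates with a piece, then every subset of the factors of that piece has a large observable score. A breadth-first search therefore finds the piece one factor at a time. To justify this along a trajectory that has not mixed, we show that reversibility alone makes the operators nearly self-adjoint with respect to the {\em empirical} distribution. Finally, a multiplicative-weights algorithm combines the features that the search discovers.

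\subsection{Related Work}

Terms with more than $O(\log(s/\eps))$ literals are rarely satisfied in our setting, so one can enumerate all short terms, as Verbeurgt~\cite{Ver90} did for the uniform distribution. This takes time $n^{O(\log(s/\eps))}$. We know of no earlier bound better than quasi-polynomial for general $(\Delta,\alpha)$-fields.

The algorithm of Bshouty et al.\ was extended to larger alphabets by Roch~\cite{Roc07} and to walks with a product stationary distribution by Jackson and Wimmer~\cite{JW14}. With queries, Heidari and Khardon~\cite{HK25} learn DNF formulas under tree-shaped Bayesian networks in which the dependence of a node on its parent is suitably bounded. Awasthi, Feldman, and Kanade~\cite{AFK13} learn decision trees of logarithmic depth with local queries under all distributions with bounded conditional marginals. Their result for DNF formulas is for the uniform distribution.

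Constant-depth circuits can be learned from independent examples in quasi-polynomial time under fields that satisfy high-temperature or local sampling conditions~\cite{CGMV26,FYYZ26}. Voitovych et al.~\cite{VSGR26} learn any class of finite VC dimension along the Glauber dynamics of an unknown Ising model. They need no mixing, but they assume an oracle for empirical risk minimization, which is an NP-hard problem for DNF formulas.

Several of our ingredients have precedents. The search is modeled on the Bounded Sieve of~\cite{BMOS05}, whose analysis uses the Fourier basis and Parseval's identity. Reweighting to cancel local interactions is in the spirit of interaction screening~\cite{VMLC16}. The series estimate in Lemma~\ref{lem:backward} is of a kind that is standard for quantum lattice systems (see, e.g., \cite{AKL16}). The concentration bound uses the forward and backward martingales of Lyons and Zheng~\cite{LZ88}; see~\cite{NPSS06} for finite chains. The last stage is a balanced form of Winnow~\cite{Lit88,GLS01}. The exhaustive search for neighborhoods in the Appendix is similar to that of~\cite{BMS13}.

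\subsection{Organization of This Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} describes the learning model and reduces the problem to the case in which the graph and the updated sites are revealed. Section~\ref{sec:concentration} states the concentration bound, and Section~\ref{sec:dnf} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:queries}. The Appendix shows how to estimate the field (Section~\ref{sec:estimate}) and proves the concentration bound (Section~\ref{sec:proof_concentration}).

\section{Preliminaries}\label{sec:prelim}

We refer to the elements of $[n]=\{1,\ldots,n\}$ as {\em sites}. For $V\subseteq[n]$, we write $x_V$ and $x_{-V}$ for the restrictions of $x\in\cube$ to $V$ and to its complement. Let $\chi_S(x)=\prod_{i\in S}x_i$, and let $\|u\|$ denote the {\em maximum} norm of a function $u:\cube\to\mathbb R$. If $u$ depends only on $x_V$, then $u=\sum_{S\subseteq V}\hat u(S)\chi_S$ with $|\hat u(S)|\leq\|u\|$.

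A {\em term} $T$ is a conjunction of literals on a set $V(T)$ of distinct variables. Its indicator function is $\one_T$, and $T|C$ is the conjunction of its literals on $C\subseteq V(T)$. A DNF formula has the value $+1$ if one of its terms is satisfied and $-1$ otherwise. We set $\sgn(0)=1$. Arithmetic operations, evaluations of the exponential function, and draws from elementary distributions are counted at unit cost.

Let $G$ be a graph on $[n]$ of maximum degree at most $\Delta$. For $V\subseteq[n]$, let $\partial V$ be the set of sites outside $V$ that have a neighbor in $V$, and let $\overline V=V\cup\partial V$. The connected components of the subgraph induced by $V$ are called the {\em components} of $V$, and $\comp(V)$ is the set of them.

\begin{lemma}\label{lem:count}
For $U\subseteq[n]$, there are at most $2^{|U|+\Delta w}$ sets $V$ with $|V|\leq w$ all of whose components meet $U$. They can be listed in time $\poly(n)\cdot2^{|U|+\Delta w}$.
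\end{lemma}
\begin{proof}
Put the sites of $U$ in a queue. For each site in the queue, record whether it belongs to $V$, and if it does, append those of its neighbors that have never been queued. This records at most $|U|+\Delta w$ bits, and they determine $V$.
\end{proof}

For a positive distribution $\pi$ on $\cube$, let $p_i(x)=\pi(x_i=1\mid x_{-i})$. We say that $\pi$ is an {\em $\alpha$-field on $G$} if each $p_i$ depends only on the neighbors of $i$ and takes values in $[\alpha,1-\alpha]$. Writing $\ln\pi=\sum_Sc_S\chi_S$, we have
\begin{equation}\label{eqn:logit}
\ln\frac{p_i}{1-p_i}=2\sum_{S\ni i}c_S\chi_{S\setminus\{i\}}\;,
\end{equation}
so $c_S=0$ unless $S$ is a clique of $G$. Consequently, given $x_{-V}$, the vectors $x_C$ for $C\in\comp(V)$ are independent, and the law of $x_C$ depends only on $x_{\partial C}$. By the chain rule, every value of $x_V$ has conditional probability at least $\alpha^{|V|}$. In particular, $\pi(x)\geq\alpha^n$.

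Let $P_Vu(x)=\E_\pi[u\mid x_{-V}]$ and $P_i=P_{\{i\}}$. Thus $P_i$ is the transition operator of an {\em update} of site $i$. It is reversible with respect to $\pi$, and $\|P_iu\|\leq\|u\|$. If $v$ does not depend on $x_i$, then $P_i(uv)=vP_iu$. If $i$ and $j$ are not adjacent, then $P_i$ and $P_j$ commute. Throughout, we put
\[L_V=\sum_{i\in V}(\Id-P_i)\;,\qquad\tau=\frac1{4\Delta}\;,\qquad M_V=e^{-\tau L_V}\;,\qquad\kappa=\frac{\alpha\tau}2\;.\]
The operator $M_V$ describes the following experiment: every site of $V$ has an independent Poisson clock of rate $1$, the clocks run for time $\tau$, and a site is updated whenever its clock rings.

\begin{lemma}\label{lem:pattern}
Let $T$ be a term with $k$ literals and $V\supseteq V(T)$. Then $\kappa^k\leq M_V\one_T\leq(1-\kappa)^k$ everywhere.
\end{lemma}
\begin{proof}
Condition on the clocks. The last update of a site of $V(T)$, if there is one, satisfies the literal on that site with probability in $[\alpha,1-\alpha]$, whatever has happened before. Each clock rings at least once with probability $q=1-e^{-\tau}\geq\tau/2$, independently of the others. Hence $(\alpha q)^k\leq M_V\one_T\leq(1-\alpha q)^k$.
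\end{proof}

\section{The Glauber Dynamics Learning Model}\label{sec:model}

\subsection{Learning from a Single Trajectory}

The {\em Glauber dynamics} of $\pi$ obtains $x^t$ from $x^{t-1}$ by updating a uniformly random site $i_t$. The learner sees the pairs $(x^t,f(x^t))$ and knows $\Delta$ and $\alpha$. It does not know $G$ or $\pi$, and if $x^t=x^{t-1}$, it does not learn $i_t$. For uniform $\pi$, this is the lazy version of the random walk model of~\cite{BMOS05}.

The learning goal needs some care. A trajectory of polynomial length may never reach the phase that carries most of the mass of $\pi$, so we do not ask for small error under $\pi$. Predicting only the next label would be too weak a goal, since consecutive labels usually agree. Theorem~\ref{thm:main} asks for one function $h$ that, without seeing any further labels, is accurate at each of the next $H$ steps. If the dynamics does come within total variation distance $\eps$ of $\pi$ in $H$ steps from every starting point, then such an $h$ has expected error at most $2\eps$ under $\pi$.

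\subsection{Learning from an Annotated Trajectory}

In the {\em annotated model}, the learner is also given $G$ and the sites $i_t$. This information can be simulated by means of the following lemma, which is proved in Section~\ref{sec:estimate}. No lower bound on the strength of an edge is needed.

\begin{lemma}\label{lem:estimate}
Fix $\Delta$ and $\alpha$. Let $\pi$ be an $\alpha$-field on $G$, $0<\zeta\leq\alpha/2$, and $\delta>0$. From a trajectory with an arbitrary starting point, or from independent samples of $\pi$, one can compute in time $\poly(n,1/\zeta,\log(1/\delta))$ a graph $G'$ and functions $\tilde p_i:\cube\to[\alpha,1-\alpha]$ such that the following holds with probability at least $1-\delta$. The graph $G'$ is a subgraph of $G$, and there is an $(\alpha/2)$-field $\pi'$ on $G'$, with conditional probabilities $p_i'$, such that
\[\|\tilde p_i-p_i\|\leq\zeta\quad\text{and}\quad\|p'_i-p_i\|\leq\zeta\quad\text{for all }i\;,\qquad d_{\mathrm{TV}}(\pi,\pi')\leq\zeta\;.\]
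\end{lemma}

\begin{proposition}\label{prop:annotated}
If Theorem~\ref{thm:main} holds in the annotated model, then it holds as stated.
\end{proposition}
\begin{proof}
Let $t_0$ be a polynomial bound on the number of steps that the annotated algorithm reads with parameters $\Delta$, $\alpha/2$, and $\eps/2$. Apply Lemma~\ref{lem:estimate} to an initial part of the trajectory, with $\delta=\eps/4$ and $\zeta=\alpha\eps/(8(t_0+H))$. Then run the annotated algorithm with the graph $G'$ on the remainder. If a step changes a coordinate, report that coordinate as the updated site. Otherwise, report a site $i$ drawn with probability proportional to the estimate, obtained from $\tilde p_i$, of the probability that an update of $i$ leaves the current point unchanged.

Suppose that the estimation succeeds. With the true probabilities in place of the estimates, this rule would give exactly the conditional law of $i_t$. The true weights are at least $\alpha$ and each is estimated to within $\zeta$, so the rule errs by at most $\zeta/\alpha$ in total variation. Replacing $p_i$ by $p_i'$ costs another $\zeta$ per step. Hence the next $t_0+H$ annotated steps are within distance $(t_0+H)\cdot2\zeta/\alpha=\eps/4$ of an annotated trajectory of $\pi'$ from the same point. The total error probability is at most $\eps/4+\eps/4+\eps/2$.
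\end{proof}

From now on we work in the annotated model.

\section{A Concentration Bound Without Mixing}\label{sec:concentration}

The learner cuts the trajectory into {\em windows} whose lengths are independent Poisson variables of mean $\tau n$. A window is then distributed as the experiment that defines $M_{[n]}$. We summarize it as $(y,R,y')$, where $y$ and $y'$ are its first and last points and $R$ is the set of sites that were updated in it. Every site belongs to $R$ with probability $1-e^{-\tau}$, independently of the other sites and of all earlier windows. For a weight function $\xi:2^{[n]}\to[-1,1]$, define
\[B_\xi u(x)=\E[\xi(R)\,u(y')\mid y=x]\;.\]

A {\em block} of length $m$ is a sequence of consecutive windows $(y_{k-1},R_k,y_k)$, $k=1,\ldots,m+1$. Its {\em empirical distribution} $\nu$ is given by
\[\nu(u)=\frac1m\sum_{k=1}^mu(y_k)\;.\]
Although $\nu$ can be far from $\pi$, it inherits two consequences of reversibility.

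\begin{lemma}\label{lem:concentration}
Fix a weight function $\xi$ and functions $u,v:\cube\to[-1,1]$. Let $\eta>0$, and consider a block of length $m\geq6/\eta$ with an arbitrary first point. Each of the following inequalities fails with probability at most $4\alpha^{-n}e^{-\eta^2m/72}$:
\begin{gather}
\left|\nu(u\cdot B_\xi v)-\nu(v\cdot B_\xi u)\right|\leq\eta\;,\label{eqn:symmetry}\\
\left|\frac1m\sum_{k=1}^mu(y_{k-1})\,\xi(R_k)\,\xi(R_{k+1})\,u(y_{k+1})-\nu\big((B_\xi u)^2\big)\right|\leq\eta\;.\label{eqn:square}
\end{gather}
\end{lemma}

The proof is in Section~\ref{sec:proof_concentration}. We will apply~(\ref{eqn:symmetry}) to functions $v$ that the learner never computes.

\section{Learning DNF Formulas}\label{sec:dnf}

We first define the pieces. For a term $T$ with $V=V(T)$, let
\[\omega_T=\frac{\one_T}{P_V\one_T}\qquad\text{and}\qquad\psi_T=\prod_{C\in\comp(V)}(\omega_{T|C}-1)\;.\]
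Both functions depend only on $\overline V$ and have norm at most $\alpha^{-|V|}$. The function $\omega_T$ is at least $1$ where $T$ is satisfied and is zero elsewhere. By conditional independence of the components, $\omega_T=\prod_C\omega_{T|C}$. Expanding this product gives
\begin{equation}\label{eqn:pieces}
\omega_T=\sum_U\psi_{T|U}\;,
\end{equation}
where $U$ ranges over the at most $2^{|V|}$ unions of components of $V$, including the empty union. Also, $P_C(\omega_{T|C}-1)=0$ identically for each component $C$.

To detect the pieces, we use for each $I\subseteq[n]$ the weight function
\[\xi_I(R)=\one[R\cap\partial I=\emptyset]\cdot\prod_{C\in\comp(I)}\left(\one[R\cap C=\emptyset]-e^{-\tau|C|}\right)\]
and the operator $B_I=B_{\xi_I}$. Both $\xi_I$ and the sets $R$ are known to the learner. We claim that
\begin{equation}\label{eqn:factor}
B_I=e^{-\tau|\overline I|}\cdot M_{[n]\setminus\overline I}\cdot\prod_{C\in\comp(I)}(\Id-M_C)\;,
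\end{equation}
where the factors commute. Indeed, no clock in $\partial I$ rings with probability $e^{-\tau|\partial I|}$. There are no edges between any two of the sets $[n]\setminus\overline I$ and $C\in\comp(I)$, so updates in different sets commute, and their clocks are independent. The expectation therefore factors. The set $[n]\setminus\overline I$ contributes $M_{[n]\setminus\overline I}$, and a component $C$ contributes $e^{-\tau|C|}\Id-e^{-\tau|C|}M_C$.

To invert~(\ref{eqn:factor}) on a piece, we need that the operators $M_W$ can be undone at moderate cost on functions of few variables, however large $W$ is.

\begin{lemma}\label{lem:backward}
If $u$ depends on at most $d$ variables and $W\subseteq[n]$, then $\|e^{\tau L_W}u\|\leq2^{d/\Delta}\|u\|$.
\end{lemma}
\begin{proof}
The operator $\Id-P_i$ annihilates a function that does not depend on $x_i$. On any other function, it at most doubles the norm and introduces at most $\Delta$ new variables. Thus $L_W^ku$ is a sum of at most $\prod_{j=0}^{k-1}(d+j\Delta)$ nonzero functions, each of norm at most $2^k\|u\|$. By the binomial series,
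\[\|e^{\tau L_W}u\|\leq\|u\|\sum_{k\geq0}\frac{(2\tau)^k}{k!}\prod_{j=0}^{k-1}(d+j\Delta)=(1-2\tau\Delta)^{-d/\Delta}\|u\|=2^{d/\Delta}\|u\|\;.\qedhere\]
\end{proof}

We can now prove the main technical lemma.

\begin{lemma}\label{lem:preimage}
Let $T$ be a term, $V=V(T)$, and let $I$ be a union of components of $V$. Then there is a function $\phi$ with
\[B_I\phi=\psi_T\qquad\text{and}\qquad\|\phi\|\leq\left(\frac2{\alpha\kappa}\right)^{|V|}\;.\]
\end{lemma}
\begin{proof}
We invert the factors of~(\ref{eqn:factor}) separately. Let $C\in\comp(I)$. For fixed $x_{-C}$, the operator $M_C$ is a Markov kernel on $\{-1,1\}^C$. By Lemma~\ref{lem:pattern}, it moves to the all-ones vector with probability at least $\kappa^{|C|}$ from every state. It therefore shrinks the difference between the maximum and the minimum of a function of $x_C$ by a factor of at most $1-\kappa^{|C|}$. For $\omega_{T|C}-1$, this difference is at most $\alpha^{-|C|}$. Moreover, $P_CM_C=P_C$, so $M_C^k(\omega_{T|C}-1)$ has conditional mean zero for every $x_{-C}$. It follows that
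\[\|M_C^k(\omega_{T|C}-1)\|\leq\alpha^{-|C|}(1-\kappa^{|C|})^k\;.\]
Hence $u_C=\sum_{k\geq0}M_C^k(\omega_{T|C}-1)$ is well defined, depends only on $\overline C$, and satisfies
\[(\Id-M_C)u_C=\omega_{T|C}-1\;,\qquad\|u_C\|\leq(\alpha\kappa)^{-|C|}\;.\]

Next, let $W=[n]\setminus\overline I$, $\psi'=\psi_{T|(V\setminus I)}$, and $v=e^{\tau L_W}\psi'$, so that $M_Wv=\psi'$. There are no edges between $I$ and $V\setminus I$, so $\psi'$ does not depend on $x_I$. There are none between $I$ and $W$, so neither does $v$. Since $\psi'$ depends on at most $2\Delta|V\setminus I|$ variables, Lemma~\ref{lem:backward} gives $\|v\|\leq(4/\alpha)^{|V\setminus I|}$.

Set
\[\phi=e^{\tau|\overline I|}\cdot v\cdot\prod_{C\in\comp(I)}u_C\;.\]
The only factor that depends on $x_W$ is $v$, and the only one that depends on $x_C$ is $u_C$. By~(\ref{eqn:factor}), $B_I\phi=\psi'\prod_{C\in\comp(I)}(\omega_{T|C}-1)=\psi_T$. The norm bound follows from $e^{\tau|\overline I|}\leq e^{|I|/2}\leq2^{|I|}$ and $4\leq2/\kappa$.
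\end{proof}

The proof uses convergence to equilibrium only inside a set $C$ whose boundary is frozen. This costs a factor exponential in $|C|$ at every temperature, which we can afford because $|C|$ will be logarithmic. The reweighting is essential for the lemma: by~(\ref{eqn:factor}), every function in the range of $B_{\{i\}}$ is annihilated by $P_i$, whereas a centered literal $x_i-c$ has this property only if $p_i$ is constant.

We turn to the search for pieces that correlate with a function $r:\cube\to[-1,1]$ whose values along a block are known. Given an integer $w\geq1$ and a threshold $0<\theta<1$, put
\[\Gamma=2^{(2\Delta+1)w}\;,\qquad\Lambda=\left(\frac2{\alpha\kappa}\right)^w\;,\qquad\beta=\frac{\theta^2}{8\Lambda^2}\;.\]
The {\em score} of a set $I$ is
\[\sigma(I)=\frac1m\sum_{k=1}^mr(y_{k-1})\,\xi_I(R_k)\,\xi_I(R_{k+1})\,r(y_{k+1})\;.\]
The procedure $\mathrm{Sieve}(r,w,\theta)$ starts with the list $\{\emptyset\}$. For every $I$ in the list and every nonempty connected set $C$ with $C\cap\overline I=\emptyset$ and $|I\cup C|\leq w$, it adds $I\cup C$ to the list if $\sigma(I\cup C)\geq\beta$. It returns the list when no new set can be added, or as soon as the list has more than $1+2\Gamma/\beta^2$ members. By Lemma~\ref{lem:count}, there are at most $n\Gamma$ choices of $C$, so the running time is $\poly(n,m,\Gamma,1/\beta)$.

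\begin{proposition}\label{prop:sieve}
Fix $r:\cube\to[-1,1]$ and $\delta>0$, and consider a block with an arbitrary first point and of length
\[m\geq m_0=c\beta^{-4}\big(n\ln(1/\alpha)+w\ln(2n)+\ln(1/\delta)\big)\;,\]
where $c$ is a sufficiently large absolute constant. With probability at least $1-\delta$, the list returned by $\mathrm{Sieve}(r,w,\theta)$ contains $V(T)$ for every term $T$ with at most $w$ literals and $|\nu(r\psi_T)|\geq\theta$.
\end{proposition}
\begin{proof}
Let $\eta=\beta^2/2$ and $X_k(I)=\xi_I(R_k)\xi_I(R_{k+1})$. All sets and terms in this proof have size at most $w$. Say that $I'$ is {\em detached} from $I$ if some component $C'$ of $I'$ is disjoint from $\overline I$. In that case, the factor of $\xi_{I'}$ that belongs to $C'$ has mean zero and is independent of all other factors of $\xi_I\xi_{I'}$, so $\E[\xi_I(R)\xi_{I'}(R)]=0$. As the sets $R_k$ are independent, the products $X_k(I)X_k(I')$ are then martingale differences of absolute value at most $1$.

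By Azuma's inequality, Lemma~\ref{lem:concentration}, and a union bound over $(2n)^{O(w)}$ events, the following hold simultaneously with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $\frac1m\sum_kX_k(I)X_k(I')\leq\eta$ whenever $I'$ is detached from $I$;
\item[(b)] $\sigma(I)\geq\nu((B_Ir)^2)-\eta$ for every $I$;
\item[(c)] $|\nu(r\cdot B_I\phi)-\nu(\phi\cdot B_Ir)|\leq\eta\Lambda$ for every term $T$ and every union $I$ of components of $V(T)$, where $\phi$ is the function constructed in Lemma~\ref{lem:preimage}.
\end{enumerate}

We first show that the size limit is not reached. Let $\I$ be the family of all sets of score at least $\beta$. By Lemma~\ref{lem:count}, for each $I$ at most $\Gamma$ sets fail to be detached from $I$. The Cauchy--Schwarz inequality and~(a) give
\[|\I|^2\beta^2\leq\Big(\sum_{I\in\I}\sigma(I)\Big)^2\leq\frac1m\sum_{k=1}^m\Big(\sum_{I\in\I}X_k(I)\Big)^2\leq|\I|\,\Gamma+|\I|^2\eta\;.\]
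Thus $|\I|\leq2\Gamma/\beta^2$.

Now let $|\nu(r\psi_T)|\geq\theta$, and let $I$ be any union of components of $V(T)$. By Lemma~\ref{lem:preimage} and~(c),
\[\theta\leq|\nu(r\cdot B_I\phi)|\leq|\nu(\phi\cdot B_Ir)|+\eta\Lambda\leq\Lambda\sqrt{\nu((B_Ir)^2)}+\theta/2\;.\]
Hence $\nu((B_Ir)^2)\geq2\beta$, and $\sigma(I)\geq\beta$ by~(b). The procedure therefore reaches $V(T)$ by adding its components one at a time.
\end{proof}

It remains to build a hypothesis. Different blocks may lie in different phases, so there is no fixed distribution with respect to which we could boost. We use an online update, which allows the distribution to change from round to round. A {\em feature} is a pair $a=(V,S)$ with $|V|\leq w$ and $S\subseteq\overline V$, and we write $\chi_a=\chi_S$. There are at most $D=(n+1)^w\Gamma$ features, but only those whose set $V$ has been returned by the sieve will be stored.

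\begin{theorem}[Theorem~\ref{thm:main} in the annotated model]\label{thm:annotated}
For $0<\eps<1$, the guarantee of Theorem~\ref{thm:main} can be achieved in the annotated model in time
\[\poly(n,H)\cdot(2s/\eps)^{O((\Delta/\alpha)(\Delta+\log(1/\alpha)))}\;.\]
\end{theorem}
\begin{proof}
Set
\[w=\left\lceil\frac1\kappa\ln\frac{16s}\eps\right\rceil\;,\quad N=s2^{w+1}\;,\quad\theta=\frac\eps{16N}\;,\quad J=\left\lceil\Big(\frac{32N\Gamma}{\alpha^w\eps}\Big)^2\ln(2D)\right\rceil\;,\quad\gamma=\sqrt{\frac{\ln(2D)}J}\;.\]
Let $m$ be the least integer that is at least $(16H/\eps)^2/\tau$ and at least the bound $m_0$ of Proposition~\ref{prop:sieve} for $\delta=\eps/(8J)$. We analyze Algorithm~\ref{alg:learn}, and for this purpose we imagine that its loop is carried out for all $J$ rounds.

\begin{algorithm}[htb]
\caption{LearnDNF}\label{alg:learn}
\begin{algorithmic}[1]
\STATE {\bf Input} $G,\Delta,\alpha,s,\eps,H$
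\STATE {\bf Access to} an annotated Glauber trajectory labeled by $f$
\STATE Draw $j^*\in[J]$ and $k^*\in[m]$ uniformly. Set $\V=\{\emptyset\}$ and $z_0(a)=0$ for all features $a$.
\FOR{$j=1,\ldots,J$}
\STATE Let $q_j=\sum_a\sinh(\gamma z_{j-1}(a))\chi_a$, $h_j=\sgn(q_j)$, and $r_j=(f-h_j)/2$.
\STATE If $j=j^*$, read $k^*$ windows and {\bf return} $h_j$.
\STATE Read a block of length $m$, and let $\nu_j$ be its empirical distribution.
\STATE Run $\mathrm{Sieve}(r_j,w,\theta)$ on this block and add the returned sets to $\V$.
\STATE For $a=(V,S)$, let $g_j(a)=\nu_j(r_j\chi_a)$ if $V\in\V$, and $g_j(a)=0$ otherwise.
\STATE Set $z_j=z_{j-1}+g_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first show that the coordinates of $z_J$ are small. Wherever $r_j\neq0$ we have $r_j=-h_j$, so $r_jq_j\leq0$ everywhere. Every feature with $z_{j-1}(a)\neq0$ has its set in $\V$, and therefore
\[\sum_ag_j(a)\sinh(\gamma z_{j-1}(a))=\nu_j(r_jq_j)\leq0\;.\]
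For $|t|\leq1$, the bound $e^t\leq1+t+t^2$ gives $\cosh(b+t)\leq(1+t^2)\cosh b+t\sinh b$. Since $|g_j(a)|\leq1$ and $\gamma\leq1$, the potential $\sum_a\cosh(\gamma z_j(a))$ grows by a factor of at most $1+\gamma^2$ per round. It ends at no more than $De^{\gamma^2J}$, so
\begin{equation}\label{eqn:z}
|z_J(a)|\leq\frac{\ln(2D)+\gamma^2J}\gamma=2\sqrt{J\ln(2D)}\qquad\text{for all }a\;.
\end{equation}

Next we show that this forces the errors $\nu_j(|r_j|)$ to be small on average. Call a term of $f$ {\em short} if it has at most $w$ literals and {\em long} otherwise. Let $\lambda$ be the indicator that some long term is satisfied, and let
\[F=-\frac12+\sum_{T\text{ short}}\omega_T\;.\]
Where $\lambda=0$, we have $fF\geq1/2$. Where $\lambda=1$, we have $f=1$ and $F\geq-1/2$. Since $r_j=f|r_j|$, it follows that
\begin{equation}\label{eqn:margin}
|r_j|\leq2r_jF+2\lambda\;.
\end{equation}

By~(\ref{eqn:pieces}), $F$ is a sum of at most $N$ functions: the constant $-1/2$, to which we assign the set $V=\emptyset$, and pieces $\psi_A$ of terms $A$ with at most $w$ literals, to which we assign $V=V(A)$. Let $\psi$ be one of them. It depends only on $\overline V$, so $\sum_S|\hat\psi(S)|\leq\Gamma\alpha^{-w}$.

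The function $r_j$ is determined before the $j$th block is read. Hence, with probability at least $1-\eps/8$, the conclusion of Proposition~\ref{prop:sieve} holds in all $J$ rounds. In that event,
\[\nu_j(r_j\psi)\leq\theta+\sum_{S\subseteq\overline V}\hat\psi(S)\,g_j(V,S)\qquad\text{for every }j\;.\]
Indeed, if $V\in\V$ after the $j$th run of the sieve, then the sum equals the left-hand side. If not, then the sum is zero and the left-hand side is less than $\theta$. Averaging over $j$, summing over $\psi$, and using~(\ref{eqn:z}), we obtain
\[\frac1J\sum_{j=1}^J\nu_j(r_jF)\leq N\theta+2N\Gamma\alpha^{-w}\sqrt{\frac{\ln(2D)}J}\leq\frac\eps8\;.\]
By Lemma~\ref{lem:pattern}, $\E[\nu_j(\lambda)]\leq s(1-\kappa)^w\leq\eps/16$. Together with~(\ref{eqn:margin}) and the failure probability of the sieve, this gives
\begin{equation}\label{eqn:error}
\E\Big[\frac1J\sum_{j=1}^J\nu_j(|r_j|)\Big]\leq\frac\eps4+\frac\eps8+\frac\eps8=\frac\eps2\;.
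\end{equation}
The left-hand side is exactly $\Pr[h(x^t)\neq f(x^t)]$ for the output $h$ and the stopping time $t$.

To pass from time $t$ to time $t+\ell$, condition on $j^*$, on $k^*$, and on everything before round $j^*$. This determines $h$. The number $K$ of steps that are still to be read is Poisson with mean $k^*\tau n$ and is independent of the rest of the trajectory. By unimodality, the total variation distance between $K$ and $K+1$ is the largest point probability of $K$, which is at most $(k^*\tau n)^{-1/2}$. Shifting by $\ell\leq H$ steps thus changes the error probability by at most
\[\frac1m\sum_{k=1}^m\frac H{\sqrt{k\tau n}}\leq\frac{2H}{\sqrt{m\tau}}\leq\frac\eps8\;.\]

Finally, the expected number of steps read is at most $J(m+1)\tau n$. We stop with an arbitrary hypothesis if $8/\eps$ times this number is exceeded, which adds at most $\eps/8$ to the error probability. The total is less than $\eps$. The algorithm stores $O(J\Gamma^2/\beta^2)$ features, so its running time is polynomial in $n$, $H$, $s$, $1/\eps$, $\Gamma$, and $\Lambda$. As $\kappa=\alpha/(8\Delta)$, this is the claimed bound.
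\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:annotated} and Proposition~\ref{prop:annotated}.

\begin{proof}[Proof of Corollary~\ref{cor:queries}]
Suppose first that we can draw independent annotated labeled trajectories that start from $\pi$. In every block, replace the $m$ overlapping pairs of windows $(y_{k-1},R_k,y_k,R_{k+1},y_{k+1})$ by $m$ independent stationary pairs, and let $\nu$ be the empirical distribution of their midpoints. By reversibility (see~(\ref{eqn:reversal}) below), $B_\xi$ is self-adjoint with respect to $\pi$, and given the midpoint, the second window and the reversal of the first are independent windows started there. Hence the quantities bounded in~(\ref{eqn:symmetry}), in~(\ref{eqn:square}), and in item~(a) of the proof of Proposition~\ref{prop:sieve} are averages of independent variables of mean zero and absolute value at most $2$. Hoeffding's inequality gives the same guarantees as before, and the derivation of~(\ref{eqn:error}) is unchanged. That bound now says that $h_{j^*}$ has expected error at most $\eps/2$ under $\pi$.

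In general, let $t_0$ be a polynomial bound on the number of starting points and steps that this algorithm uses with parameter $\alpha/2$, after truncation as above. Apply Lemma~\ref{lem:estimate} to random examples, with $\zeta=\alpha\eps/(16t_0)$ and failure probability $\eps/8$. Run the algorithm with the graph $G'$, taking starting points from the random examples, performing updates with the probabilities $\tilde p_i$, and querying the labels. If the estimation succeeds, this experiment is within total variation distance $2\zeta t_0$ of the ideal one for $\pi'$, and errors under $\pi'$ and $\pi$ differ by at most $\zeta$. The expected error under $\pi$ is therefore at most $\eps$. To obtain confidence $1-\delta$, repeat $O(\log(1/\delta))$ times with $\eps/4$ in place of $\eps$ and choose the hypothesis that does best on fresh random examples.
\end{proof}

\appendix

\section{Estimating the Field}\label{sec:estimate}

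We estimate the conditional probabilities by exhaustive search over neighborhoods and then delete the interactions that are too weak to be detected.

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Let $\rho=\alpha\zeta/(n2^{\Delta+2})$, and write $\partial i$ for the set of neighbors of $i$. For every site $i$, every set $U\not\ni i$ with $|U|\leq2\Delta$, and every $z\in\{-1,1\}^U$, we compute a number $e(i,U,z)$. With probability at least $1-\delta$, these numbers will satisfy
\begin{equation}\label{eqn:estimates}
|e(i,U,x_U)-p_i(x)|\leq\rho/2\qquad\text{for all }x\text{ whenever }U\supseteq\partial i\;.
\end{equation}

Given a trajectory, repeatedly skip a Poisson number of steps with mean $\tau n$ and then record the current point $x$ and the next step. Say that a record {\em matches} $(i,U,z)$ if $x_U=z$ and $x_i=-1$. By Lemma~\ref{lem:pattern}, each record matches with probability at least $\kappa^{2\Delta+1}$, given the earlier ones. Let $e(i,U,z)$ be $n$ times the fraction of the first $Q$ matching records in which the step changes coordinate $i$. If $U\supseteq\partial i$, then by the strong Markov property these are independent trials with success probability $p_i(x)/n$. By Hoeffding's inequality and a union bound, $Q=O(n^2\rho^{-2}(\Delta\ln(2n)+\ln(1/\delta)))$ suffices for~(\ref{eqn:estimates}) with failure probability $\delta/2$. By Chernoff bounds, $O(nQ\kappa^{-2\Delta-1})$ steps provide enough matches, except with probability $\delta/2$. Given independent samples instead, use the frequency of $x_i=1$ among the samples with $x_U=z$. Each such pattern has probability at least $\alpha^{2\Delta}$, and the same argument applies.

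Assume~(\ref{eqn:estimates}). For each $i$, find a set $U_0\not\ni i$ of size at most $\Delta$ and a function $\tilde p_i$ of $x_{U_0}$, with values in $[\alpha,1-\alpha]$, such that $|\tilde p_i(x)-e(i,U,x_U)|\leq\rho/2$ for all $x$ and all of the above sets $U\supseteq U_0$. For a given $U_0$, this amounts to intersecting intervals. A solution exists, namely $\partial i$ and $p_i$. Taking $U=U_0\cup\partial i$ shows that every solution satisfies $\|\tilde p_i-p_i\|\leq\rho\leq\zeta$.

Join $i$ and $j$ in $G'$ if flipping $x_j$ changes $\tilde p_i$ by more than $2\rho$ at some point, or if the same holds with $i$ and $j$ exchanged. Then $G'$ is a subgraph of $G$. If $i\neq j$ are not adjacent in $G'$, then flipping $x_j$ changes $p_i$ by at most $4\rho$, and so it changes the left-hand side of~(\ref{eqn:logit}) by at most $8\rho/\alpha$. The change in the right-hand side is $-4\sum_{S\ni i,j}c_S\chi_{S\setminus\{i\}}$. Hence $|c_S|\leq2\rho/\alpha$ for every $S$ that is not a clique of $G'$.

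Define $\pi'$ by deleting these coefficients from $\ln\pi$ and normalizing. Each site lies in at most $2^\Delta$ sets $S$ with $c_S\neq0$. The right-hand side of~(\ref{eqn:logit}) therefore changes by at most $2^{\Delta+2}\rho/\alpha\leq\zeta$, which gives $\|p'_i-p_i\|\leq\zeta$. As $\zeta\leq\alpha/2$, the distribution $\pi'$ is an $(\alpha/2)$-field on $G'$. The deleted part of $\ln\pi$ has norm at most $n2^{\Delta+1}\rho/\alpha=\zeta/2$, so $\pi'\geq e^{-\zeta}\pi$ everywhere and $d_{\mathrm{TV}}(\pi,\pi')\leq\zeta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:concentration}}\label{sec:proof_concentration}

We use Azuma's inequality in the following form: a sum of $m$ martingale differences, each of absolute value at most $2$, exceeds $\eta m/3$ in absolute value with probability at most $2e^{-\eta^2m/72}$.

\begin{proof}[Proof of Lemma~\ref{lem:concentration}]
Every point has $\pi$-probability at least $\alpha^n$. It therefore suffices to bound the failure probabilities by $4e^{-\eta^2m/72}$ when $y_0$ is drawn from $\pi$.

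Within a window, a sequence of sites and its reversal are equally likely and give the same set $R$. Since each $P_i$ is reversible, we have for all $x,x'$ and all $U\subseteq[n]$
\begin{equation}\label{eqn:reversal}
\pi(x)\Pr[R=U,\,y'=x'\mid y=x]=\pi(x')\Pr[R=U,\,y'=x\mid y=x']\;.
\end{equation}
Thus a stationary block has the same law when it is read backward. Write $B=B_\xi$, and for a function $g$ with $\|g\|\leq1$ let
\[d_k^+(g)=\xi(R_{k+1})g(y_{k+1})-Bg(y_k)\;,\qquad d_k^-(g)=\xi(R_k)g(y_{k-1})-Bg(y_k)\;.\]
Then $d_k^+(g)$ has mean zero given the part of the block up to $y_k$, and $d_k^-(g)$ has mean zero given the part from $y_k$ on.

For~(\ref{eqn:symmetry}), put $Y_k=u(y_k)\xi(R_{k+1})v(y_{k+1})$. Then
\[m\big(\nu(u\cdot Bv)-\nu(v\cdot Bu)\big)=Y_m-Y_0-\sum_{k=1}^mu(y_k)\,d_k^+(v)+\sum_{k=1}^mv(y_k)\,d_k^-(u)\;.\]
The first sum is a sum of martingale differences in the order of increasing $k$, and the second in the order of decreasing $k$. Except with probability $4e^{-\eta^2m/72}$, both have absolute value at most $\eta m/3$. Also $|Y_m-Y_0|\leq2\leq\eta m/3$.

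For~(\ref{eqn:square}), note that
\[u(y_{k-1})\xi(R_k)\xi(R_{k+1})u(y_{k+1})-\big(Bu(y_k)\big)^2=u(y_{k-1})\xi(R_k)\,d_k^+(u)+Bu(y_k)\,d_k^-(u)\;.\]
Summing over $k$ again gives one forward and one backward martingale with differences of absolute value at most $2$, and the same bound applies.
\end{proof}

\end{document}
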